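# A Sandpile Based Approach to Learning Arbitrary Sparse Markov Chains from $\tilde O(n^{3/2})$ Hitting Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm which recovers the transition matrix of a sparse Markov chain exactly from a vanishing fraction of its hitting probabilities. For $n$ states, out-degree at most $d$ and in-degree at most $D$, the expected number of queries is $O(d^7\sqrt D\,(n\log n)^{3/2})$. The chain may be non-reversible, its graph may have any shape, and its transition probabilities may be arbitrarily small and need not be generic. The same bound holds for queries to mean hitting times, personalized PageRank or the successor representation, and for recovering any sparse irreducible M-matrix from entries of its inverse. The symmetric case includes all connected attractive Gaussian graphical models and all connected weighted resistor networks of bounded degree. We also show that quadratically many queries are needed if either the in-degree bound or the sign condition on the matrix is removed.

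## 1 Introduction

Roughly speaking, a Markov chain has two descriptions. The local one is its transition matrix, which is often sparse. The global one records how likely, how soon or how often the chain gets from each state to each other state. This second matrix is usually dense, and is essentially the inverse of the first. A basic learning question is how much of the dense description must be read in order to recover the sparse one.

The question appears in several areas. In reinforcement learning, the successor representation [7] stores discounted visit counts, and one may wish to extract the transition model from it. In network analysis, personalized PageRank scores and effective resistances measure the similarity of nodes, and one would like to know how many of these scores reveal the edges [8]. In graphical models, the precision matrix is sparse, while the covariance matrix may be too large to compute or store [15]. In this paper we consider the model in which single entries are queried adaptively and returned exactly.

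Reading all entries is sufficient, see [18] and [8]. Subquadratic algorithms are known under additional structure. Lugosi, Truszkowski, Velona and Zwiernik [15] posed the problem of learning the support of a matrix from a small fraction of its inverse. They solved it with $O(n\log^5 n)$ queries for generic positive definite matrices whose graphs are connected and have bounded degree and bounded treewidth; see also [6]. Bennett, Black, Nayyeri and Warton [4] reconstruct a graph from resistance queries when a tree decomposition of small width is supplied. They point out that, without such advice, no subquadratic algorithm was known beyond bounded-degree trees. For non-reversible chains, the only case we know of is out-degree one, where hitting probabilities are path queries in a rooted tree [17]. In the related model of shortest path queries in unweighted undirected graphs, Kannan, Mathieu and Zhou [9] obtained $\tilde O(n^{3/2})$ queries for bounded degree, recently improved to $n^{4/3+o(1)}$ in [5]. There a single query decides whether a pair is an edge, which is not true in our setting.

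The main contribution of this paper is a subquadratic algorithm that needs no reversibility, genericity, treewidth or conditioning assumption (Theorem 4.3). We first enclose the important out-neighbors of each state in a superset, and then identify a true out-neighbor by solving small linear systems. As in [9], the supersets are computed from a set of landmarks. The new ingredient is Theorem 3.2, which implies that good landmarks exist in every chain, however many algebraic coincidences its hitting probabilities satisfy.

Section 2 fixes the notation and the model. Section 3 presents the algorithms, proves their correctness and treats the other oracles. Section 4 counts the queries, and Section 5 gives examples which show the role of the assumptions.

## 2 Preliminaries and Models

### 2.1 Notations and Definitions

Let $V$ be a set of $n\ge2$ states and let $P$ be a transition matrix on $V$. Let $r$ be an absorbing state that can be reached from every state, and put $U=V\setminus\{r\}$. For $v\in U$ let $N(v)=\{u:P_{vu}>0\}$. Vectors are row vectors and $e_u$ is the indicator of $u$. We write $x(B)=\sum_{w\in B}x(w)$, and $x_+$ for the entrywise positive part of $x$.

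The matrix $G=(I-P_{UU})^{-1}$ counts expected visits. For $u,w\in U$, the probability that the chain started at $u$ ever visits $w$, time zero included, is
$$h(u,w)=G_{uw}/G_{ww}.$$
We put $h(r,w)=0$.

**Definition 2.1.** The *Laplacian* is the $U\times V$ matrix $L$ with $L_{vu}=\delta_{vu}-P_{vu}$. If $x\in\mathbb R^V$ has sum zero, then $y=x_UG$ is the unique solution of $yL=x$. We denote its support by
$$Y(x)=\Big\{w\in U:\ \sum_u x(u)\,h(u,w)\ne0\Big\}.$$

Thus $Y(x)$ can be computed from the rows of $h$ indexed by the support of $x$. We will also use the following standard fact about a chain watched on a subset of its states.

**Lemma 2.1.** *Let $v\in B\subset U$. Let $P^B_{vu}$ be the probability that, starting at $v$, the first state of $B\cup\{r\}$ visited at a positive time is $u$. Then $h_{BB}$ is invertible. Row $v$ of its inverse has entry $-G_{vv}P^B_{vu}$ at each $u\in B\setminus\{v\}$, and the sum of this row is $G_{vv}P^B_{vr}$.*

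*Proof.* Counting the successive visits to $B$ gives $G_{BB}=(I-P^B_{BB})^{-1}$. Hence $h_{BB}^{-1}=\operatorname{diag}(G_{ww})_{w\in B}\,(I-P^B_{BB})$. ∎

Table 1 collects the symbols used below.

**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $h(u,w)$ | probability of visiting $w$ from $u$ |
| $Y(x)$ | support of the solution of $yL=x$ |
| $A_v$ | out-neighbors of $v$ found so far |
| $\Omega_v$ | superset of the heavy out-neighbors of $v$ |
| $T$ | set of landmarks |
| $c$, $t$ | a capacity on $U$ and its total mass |
| $o_\mu$, $\nu_\mu$ | odometer and final mass of the sandpile started from $\mu$ |

### 2.2 Model Assumptions

**Assumption 1.** The learner knows $V$, $r$ and integers $2\le d\le n$, $1\le D\le n$. A query returns one value $h(u,w)$. The chain satisfies the following.

- (I) The state $r$ can be reached from every state, and $P_{vv}=0$ for $v\in U$.
- (II) Every $v\in U$ has at most $d$ out-neighbors. Every state, including $r$, has at most $D$ in-neighbors in $U$.

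Self-loops are excluded only because they do not affect $h$. They are recovered for the oracles of Section 3.4 which can detect them. Nothing is assumed about the positive entries of $P$. In particular, minors of $h$ may vanish by accident, which is the possibility ruled out by the genericity assumption in [15].

## 3 Main Algorithms

The starting point is that row $v$ of $L$ satisfies $Y(L_{v\cdot})=\{v\}$. If we query the columns of $h$ indexed by a set $T$ not containing $v$, this row is a sparse vector in their left kernel. The kernel may contain many other sparse vectors, so we use it only to obtain a superset of the support. We are able to control the size of this superset for the transitions that are large among those still unknown.

**Definition 3.1.** Let $A\subset N(v)$ and $p=\sum_{u\notin A}P_{vu}$. A state $u\in N(v)\setminus A$ is *heavy* for $(v,A)$ if $P_{vu}\ge p/d^2$.

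### 3.1 Neighbor Pursuit

Suppose for now that we have a set $\Omega$ containing all states which are heavy for $(v,A)$. For $Q\subset V\setminus\{v\}$ and $u\ne v$, define
$$\alpha_Q(u)=G_{vv}P^B_{vu},\qquad B=(Q\cup\{u,v\})\setminus\{r\}.$$
Up to the fixed factor $G_{vv}$, this is the probability that the chain leaves $v$ and reaches $u$ before any other state of $Q\cup\{v\}$. By Lemma 2.1 it can be computed from $h_{BB}$.

A state outside $N(v)$ can have a large value of $\alpha_Q$ only while it can be reached through states outside $Q$. Algorithm 1 blocks these routes by enlarging $Q$ at random.

> **Algorithm 1: Neighbor Pursuit**
>
> **Input:** $v\in U$, $A\subset N(v)$ and $\Omega\subset V\setminus(A\cup\{v\})$.
>
> 1. Compute $\alpha^*=\max_{u\in\Omega}\alpha_A(u)$. If $\Omega=\emptyset$ or $\alpha^*=0$, return "none".
> 2. Set $\theta=\alpha^*/d^2$, $Q=A$ and $Z=\{u\in\Omega:\alpha_A(u)\ge\theta\}$.
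> 3. While $Z\ne\emptyset$, add $2d^3$ independent uniform samples from $Z$ to $Q$, and then replace $Z$ by $\{u\in Z\setminus Q:\alpha_Q(u)\ge\theta\}$.
>
> **Output:** a maximizer of $\alpha_Q(u)$ over $u\in Q\setminus A$.

**Remark 3.1.** For a Gaussian model, the values $\alpha_Q(u)$ with $u\in Q$ are rescaled coefficients of the least squares regression of variable $v$ on $Q\cup\{r\}$. Pruning a superset of an unknown support by least squares is a known technique, used in [10] for graphical models and in [12] for cluster indicators. A regression on all of $\Omega$ would need $|\Omega|^2$ entries, and Step 3 avoids this cost.

**Theorem 3.1.** *Suppose $\Omega$ contains every state that is heavy for $(v,A)$. If $A=N(v)$, Algorithm 1 returns "none". Otherwise it returns an element of $N(v)\setminus A$.*

*Proof.* Dividing all values by $G_{vv}$ does not change the algorithm, so we treat them as probabilities. For $Q\supset A$ and $u\notin A\cup\{v\}$, conditioning on the first step gives
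$$P_{vu}\le\alpha_Q(u)\le p. \tag{1}$$
If $A=N(v)$, then $p=0$ and the answer is "none".

Otherwise some $u^*\in N(v)\setminus A$ has $P_{vu^*}\ge p/d>0$. It is heavy, so it lies in $\Omega$. By (1),
$$p/d^3\le\theta\le p/d^2. \tag{2}$$
The set $Z$ shrinks in every pass, so the loop ends. By (1) and (2), every heavy state starts in $Z$ and can leave it only by entering $Q$. Hence the final $Q$ contains all heavy states.

Now let $u\in Q\setminus N(v)$. To reach $u$ before the rest of $Q$, the chain must first step to an out-neighbor outside $Q$. There are at most $d-1$ of these, and none is heavy. Therefore $\alpha_Q(u)<p/d\le\alpha_Q(u^*)$, and $u$ is not returned. ∎

### 3.2 Landmark Selection

We now construct the supersets for all states at once. Fix sets $A_v\subset N(v)$ for $v\in U$.

**Definition 3.2.** Let $v\in U$ and $u\notin A_v\cup\{v\}$. A *candidate* for $(v,u)$ is a vector $x=a-b$ of sum zero such that

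- $a$ is supported on $A_v\cup\{v\}$;
- $b$ is a probability vector supported on at most $d$ states outside $A_v\cup\{v\}$;
- $b(u)\ge1/d^2$.

The candidate *survives* $T\subset U$ if $Y(x)\cap T=\emptyset$. The pair $(v,u)$ is *live* if $v\notin T$ and some candidate for it survives.

For a live pair, let $\mathcal S(v,u)$ be the family of sets $S\subset V\setminus(A_v\cup\{v\})$ with $|S|\le d$ which contain the support of $b$ for some surviving candidate. Fix one such candidate $x(v,u,S)$ for each $S$. Let $\ell(v,S)$ be the dimension of the linear space of vectors $x$ which have sum zero, are supported on $A_v\cup\{v\}\cup S$, and satisfy $Y(x)\cap T=\emptyset$. Then $1\le\ell(v,S)\le2d$.

Define a distribution $\mathcal D_T$ as follows. Choose a live pair uniformly, choose $S\in\mathcal S(v,u)$ with probability proportional to $2^{\ell(v,S)}$, and return $x(v,u,S)$. All of these objects can be computed from the columns of $h$ indexed by $T$.

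For a positive integer $t$, put
$$M=2d^2(d+1)\Big(1+\frac{Dn}{t}\Big),\qquad k=(2d+4)t,\qquad q=\lceil200(k\ln n+\ln4)\rceil .$$

> **Algorithm 2: Landmark Selection**
>
> **Input:** sets $A_v\subset N(v)$ and a positive integer $t$.
>
> 1. Set $T=\emptyset$.
> 2. While there are more than $2Mn$ live pairs:
>    - (a) Draw $x_1,\dots,x_q$ independently from $\mathcal D_T$ and compute each $Y(x_i)$.
>    - (b) Choose up to $k$ states greedily, each lying in as many as possible of the sets $Y(x_i)$ not yet hit.
>    - (c) Add these states to $T$ and query their columns of $h$.
>
> **Output:** $\Omega_v=\{u:(v,u)\text{ is live}\}$ for $v\in U\setminus T$, and $\Omega_v=V\setminus(A_v\cup\{v\})$ for $v\in T$.

**Remark 3.2.** Uniformly random landmarks would not work. In a complete binary tree directed towards its root, almost every state visits none of $\sqrt n$ random landmarks. These states all look alike in the queried columns.

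We must show that a few states always hit the sets $Y(x)$ of many candidates. Our tool is the divisible sandpile of Levine and Peres [13], with a capacity that varies from state to state. Each $w\in U$ keeps mass up to $c(w)$ and passes the excess on according to $P$, while $r$ keeps everything. The total mass passed on is called the odometer. It is a vector of exit frequencies in the sense of Lovász and Winkler [14].

**Lemma 3.1.** *Let $c\in\mathbb R^U$ and $\mu\in\mathbb R^V$ be nonnegative. The equations*
$$o(w)=\Big(\mu(w)+\sum_{a\in U}o(a)P_{aw}-c(w)\Big)_+,\qquad w\in U,$$
*have a unique solution $o_\mu$, which is continuous in $c$. The vector $\nu_\mu=\mu-o_\mu L$ has the following properties.*

1. *$\nu_\mu\ge0$ and $\nu_\mu(V)=\mu(V)$.*
2. *$\nu_\mu\le c$ on $U$, with equality wherever $o_\mu>0$.*
3. *If $\nu_\mu(w)>0$, then $\mu(w)>0$ or $o_\mu(a)>0$ for some in-neighbor $a\in U$ of $w$.*

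*Proof.* Let $\tau(a)\ge1$ be the expected absorption time from $a\in U$, so that $\sum_{w\in U}P_{aw}\tau(w)=\tau(a)-1$. In the norm $\sum_a\tau(a)|o(a)|$, the right side of the equations is a contraction with factor at most $1-1/\max\tau$. It is also Lipschitz in $c$. This gives existence, uniqueness and continuity.

Let $m(w)=\mu(w)+\sum_{a\in U}o_\mu(a)P_{aw}$. Then $\nu_\mu=\min(m,c)$ on $U$ and $\nu_\mu(r)=m(r)$. Since the rows of $L$ have sum zero, all three properties follow. ∎

The next lemma says that the sandpile hardly notices a change of the form $yL$ when the support of $y$ has small capacity. The size of the entries of $y$ plays no role, which is why no conditioning assumption will be needed.

**Lemma 3.2.** *Let $\mu,\mu'\ge0$. Suppose $\mu\le\mu'+yL$ entrywise, where $y$ is supported on $Y\subset U$. Then*
$$\sum_{w\in V}\big(\nu_\mu(w)-\nu_{\mu'}(w)\big)_+\le c(Y).$$

*Proof.* Write $o,\nu,o',\nu'$ for the two sandpiles. Put $f=o-o'-y$ on $U$ and $f(r)=0$. The hypothesis gives $\nu-\nu'\le-f_UL$. Let
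$$B=\{w:f(w)>0\}\cup\{w\notin Y:\nu(w)>\nu'(w)\}.$$
If $w\in U\setminus Y$ and $\nu(w)>\nu'(w)$, then $\nu'(w)<c(w)$, so $o'(w)=0$ and $f(w)\ge0$. Hence $f\ge0$ on $B$ and $f\le0$ outside $B$. It follows that
$$(f_UL)(B)=\sum_{a\in U\cap B}f(a)\sum_{w\notin B}P_{aw}-\sum_{a\in U\setminus B}f(a)\sum_{w\in B}P_{aw}\ge0,$$
and so $\nu(B)\le\nu'(B)$.

If $w\notin Y$ and $f(w)>0$, then $o(w)>0$ and $\nu(w)=c(w)\ge\nu'(w)$. Thus $\nu\ge\nu'$ throughout $B\setminus Y$, and
$$\sum_{w\notin Y}(\nu-\nu')_+(w)=(\nu-\nu')(B\setminus Y)\le(\nu'-\nu)(B\cap Y)\le\sum_{w\in Y}(\nu'-\nu)_+(w).$$
Adding the terms with $w\in Y$ bounds the whole sum by $\sum_{w\in Y}|\nu(w)-\nu'(w)|$. This is at most $c(Y)$, because $\nu(w)$ and $\nu'(w)$ both lie in $[0,c(w)]$. ∎

Next we choose the capacity so that no state receives mass from too many sources. Write $o_u$ and $\nu_u$ for the sandpile started from $e_u$.

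**Lemma 3.3.** *For every $t>0$ there is a capacity $c\ge0$ with $c(U)=t$ such that*
$$\#\{u\in V:\nu_u(w)>0\}\le1+Dn/t\qquad\text{for every }w\in V.$$

*Proof.* Let $\Delta=\{c\in\mathbb R^U:c\ge0,\ c(U)=t\}$. We use the Knaster–Kuratowski–Mazurkiewicz lemma [11] in the following form. If $F_w\subset\Delta$, $w\in U$, are closed sets and every $c\in\Delta$ lies in some $F_w$ with $c(w)>0$, then the sets $F_w$ have a common point.

Let $n_c(w)=\#\{u:o_u(w)>0\}$ and $F_w=\{c\in\Delta:n_c(w)\le n/t\}$. The odometers are continuous in $c$, so the complement of $F_w$ is open. By Lemma 3.1,
$$\sum_{w\in U}c(w)\,n_c(w)=\sum_{u\in V}c(\{o_u>0\})\le\sum_{u\in V}\nu_u(V)=n.$$
Hence some $w$ with $c(w)>0$ has $n_c(w)\le n/t$. The lemma of [11] now gives one $c$ with $n_c(w)\le n/t$ for all $w\in U$. The claim follows from part 3 of Lemma 3.1 and the in-degree bound. ∎

We can now prove the structural result behind Algorithm 2.

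**Theorem 3.2.** *Let $c$ be the capacity of Lemma 3.3. For every $v\in U$, there are at most $M$ states $u$ such that some candidate $x$ for $(v,u)$ satisfies $c(Y(x))\le1/(2d+4)$.*

*Proof.* Let $I$ be the set of these states, and assume that it is not empty. For each $u\in I$ choose such a candidate $x_u=a_u-b_u$.

The vectors $a_u$ may have huge entries of either sign. We eliminate them with a barycentric spanner [2]. They are nonzero and span a space of dimension at most $d+1$. Among the bases of this space formed from the $a_u$, choose one of maximal volume, say $(a_j)_{j\in J}$. By Cramer's rule, every $a_u$ can be written as $\sum_{j\in J}\lambda_ja_j$ with $|\lambda_j|\le1$. Then
$$b_u-\sum_{j\in J}\lambda_jb_j=\sum_{j\in J}\lambda_jx_j-x_u=yL,$$
where $y$ is supported on $Y(x_u)\cup\bigcup_{j\in J}Y(x_j)$. This set has capacity at most $(d+2)/(2d+4)=1/2$.

Put $\mu=d^2\sum_{j\in J}b_j$. This vector does not depend on $u$, and $\mu(V)\le d^2(d+1)$. Since $b_u(u)\ge1/d^2$ and all the $b$'s are nonnegative,
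$$e_u\le d^2b_u\le\mu+(d^2y)L.$$
Lemma 3.2 gives $\sum_w(\nu_u-\nu_\mu)_+(w)\le1/2$. As $\nu_u$ has mass one, we obtain
$$\nu_\mu(\operatorname{supp}\nu_u)\ge\sum_w\min\{\nu_u(w),\nu_\mu(w)\}\ge\tfrac12 .$$
Summing over $u\in I$ and using Lemma 3.3,
$$\frac{|I|}{2}\le\sum_w\nu_\mu(w)\,\#\{u:\nu_u(w)>0\}\le d^2(d+1)\Big(1+\frac{Dn}t\Big).$$
Thus $|I|\le M$. ∎

The capacity depends on the unknown chain. Algorithm 2 never computes it, and we use only its existence.

**Theorem 3.3.** *The sets returned by Algorithm 2 satisfy $\sum_v|\Omega_v|\le(2M+|T|)n$, and each $\Omega_v$ contains every state that is heavy for $(v,A_v)$. The expected number of passes through Step 2 is $O(d\log^2n)$.*

*Proof.* The size bound follows from the stopping rule. Let $u$ be heavy for $(v,A_v)$, with $p$ as in Definition 3.1. Then $L_{v\cdot}/p$ is a candidate for $(v,u)$, and $Y(L_{v\cdot}/p)=\{v\}$. So either $v\in T$ or the pair is live, and in both cases $u\in\Omega_v$.

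Now fix one pass and condition on everything before it. For $X\subset U$ let
$$\varphi(X)=\mathbb P_{x\sim\mathcal D_T}\big(Y(x)\cap X\ne\emptyset\big).$$
There are more than $2Mn$ live pairs. By Theorem 3.2, at least half of them have $c(Y(x))>1/(2d+4)$ for all of their candidates. A sample of $k$ independent states from $c/t$ misses such a set with probability at most $(1-1/k)^k\le1/e$. By averaging, some set of at most $k$ states has $\varphi\ge(1-1/e)/2>0.31$.

There are at most $n^k$ nonempty sets of at most $k$ states. By Hoeffding's inequality, the sample $x_1,\dots,x_q$ estimates $\varphi$ to within $0.05$ on all of them, except with probability at most $2n^ke^{-q/200}\le1/2$. The greedy rule hits at least a fraction $1-1/e>0.63$ of the largest number of sample sets that $k$ states can hit [16]. Therefore, with probability at least $1/2$, the set $X$ added to $T$ satisfies
$$\varphi(X)\ge0.63\,(0.31-0.05)-0.05>1/10.$$
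Call such a pass successful.

To measure progress, define
$$W(v,u)=\sum_{S\in\mathcal S(v,u)}2^{\ell(v,S)},\qquad\Phi=\sum_{(v,u)\text{ live}}\ln W(v,u).$$
For a live pair we have $2\le W(v,u)\le(4n)^d$. As $T$ grows, the set of live pairs, the families $\mathcal S$ and the dimensions $\ell$ can only shrink. So $\Phi$ never increases.

If $X$ meets $Y(x(v,u,S))$, then this vector leaves the space defining $\ell(v,S)$, and the term $2^{\ell(v,S)}$ is at least halved. Suppose such terms make up a fraction $\beta$ of $W(v,u)$. If the pair stays live, $\ln W(v,u)$ falls by at least $\beta/2$. If it does not, its contribution to $\Phi$ falls by at least $\ln2\ge\beta/2$. The average of $\beta$ over the live pairs is $\varphi(X)$. Hence a successful pass with $m$ live pairs decreases $\Phi$ by at least
$$\frac m{20}\ge\frac{\Phi}{20d\ln(4n)} .$$
Initially $\Phi\le n^2d\ln(4n)$, and $\Phi\ge\ln2$ as long as the loop runs. So there are $O(d\log^2n)$ successful passes. Each pass is successful with conditional probability at least $1/2$, which proves the claim. ∎

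### 3.3 Recovery of the Chain

Algorithm 3 alternates the two subroutines.

> **Algorithm 3: Chain Recovery**
>
> **Input:** $V$, $r$, $d$, $D$ and query access to $h$.
>
> 1. Set $t=\lceil(Dn/\ln^3n)^{1/2}\rceil$, and $A_v=\emptyset$ for all $v\in U$.
> 2. Repeat $d$ times:
>    - (a) Compute the sets $\Omega_v$ by Algorithm 2.
>    - (b) For each $v\in U$, run Algorithm 1 on $(v,A_v,\Omega_v)$. If it returns a state, add that state to $A_v$.
> 3. For each $v\in U$, normalize the values $\alpha_{A_v}(u)$, $u\in A_v$, to have sum one.
>
> **Output:** these values as the nonzero transition probabilities from $v$.

**Theorem 3.4.** *Under Assumption 1, Algorithm 3 stops with probability one and returns $P$.*

*Proof.* By Theorems 3.1 and 3.3, each repetition stops with probability one, preserves $A_v\subset N(v)$, and enlarges every $A_v\ne N(v)$. After $d$ repetitions, $A_v=N(v)$ for all $v$. The first step from $v$ then lands in $A_v$, so $\alpha_{A_v}(u)=G_{vv}P_{vu}$ for $u\in A_v$. ∎

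**Remark 3.3.** Heaviness is measured against the probability not yet accounted for. Thus an arbitrarily small transition becomes heavy once the larger ones have been found.

### 3.4 From Hitting Probabilities to Other Oracles

A nonsingular M-matrix is an invertible matrix with nonpositive off-diagonal entries and an entrywise nonnegative inverse. If it is irreducible, its inverse is entrywise positive. Call a matrix *$(d,D)$-sparse* if it has at most $d$ nonzero off-diagonal entries in each row and at most $D$ in each column.

**Theorem 3.5.** *Each of the following tasks can be solved with at most two runs of Algorithm 3. Each query to $h$ costs one query to the given oracle, and $O(dn)$ further queries are used.*

1. *Recover an irreducible $(d,D)$-sparse nonsingular M-matrix $K$ from entries of $\Sigma=K^{-1}$.*
2. *Recover an irreducible $(d,D)$-sparse transition matrix $\hat P$ from its mean hitting times $H(u,w)$, where $H(w,w)=0$.*
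3. *Recover a connected network of maximum degree at most $d=D$, together with its positive conductances, from its effective resistances $R(u,w)$.*

*Proof.* In each case choose any state as $r$.

(1) Query the diagonal, row $r$ and column $r$ of $\Sigma$, and put $g_u=\Sigma_{ur}>0$. We have $K_{vv}>0$, because $1=(K\Sigma)_{vv}\le K_{vv}\Sigma_{vv}$. For $v\in U$ and $u\ne v$ define
$$P_{vu}=-\frac{K_{vu}\,g_u}{K_{vv}\,g_v}.$$
These rows have sum one since $(K\Sigma)_{vr}=0$, and Assumption 1 holds. The Schur complement $\Gamma=\Sigma_{UU}-\Sigma_{Ur}\Sigma_{rU}/\Sigma_{rr}$ equals $K_{UU}^{-1}$. Hence $G_{uw}=\Gamma_{uw}K_{ww}g_w/g_u$, and
$$h(u,w)=\frac{g_w\Gamma_{uw}}{g_u\Gamma_{ww}} .$$
Once $P$ is known, each row $v\ne r$ of $K$ is known up to the factor $K_{vv}$. The equation $\sum_uK_{vu}\Sigma_{uv}=1$ determines this factor with at most $d$ more queries. The remaining row follows from $\sum_v\Sigma_{rv}K_{v\cdot}=e_r$.

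(2) Let $P_{vu}=\hat P_{vu}/(1-\hat P_{vv})$ for $v\in U$ and $u\ne v$, and make $r$ absorbing. Query row $r$ and column $r$ of $H$. Consider the expected time for the original chain, started at $u$, to visit $r$ and afterwards $w$. Splitting at the first visit to $r$, or at the first visit to $w$, gives the standard identity [1, Chapter 2]
$$H(u,r)+H(r,w)=H(u,w)+h(u,w)\big(H(w,r)+H(r,w)\big).$$
So $h(u,w)$ costs one query. Once $P$ is known, the equation
$$H(v,r)=\frac1{1-\hat P_{vv}}+\sum_uP_{vu}H(u,r)$$
gives $\hat P_{vv}$. This determines all rows except row $r$, and a second run with another choice of $r$ determines that row.

(3) Let $C_{vu}$ be the conductances, $C_v=\sum_uC_{vu}$, and $P_{vu}=C_{vu}/C_v$ for $v\in U$. Query all $R(u,r)$. The inverse of the network Laplacian grounded at $r$ has entries
$$\Gamma_{uw}=\tfrac12\big(R(u,r)+R(w,r)-R(u,w)\big),$$
and $h(u,w)=\Gamma_{uw}/\Gamma_{ww}$. Once $P$ is known, $C_v$ follows from $C_v\big(\Gamma_{vv}-\sum_{u\in U}P_{vu}\Gamma_{uv}\big)=1$. Every edge has an endpoint in $U$, so all conductances are determined. ∎

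**Remark 3.4.** Taking $K=I-\gamma\hat P$ in part 1, with a known discount $0<\gamma<1$, covers the successor representation $K^{-1}$ and the personalized PageRank matrix $(1-\gamma)K^{-1}$. Taking $K$ symmetric covers covariance queries for attractive Gaussian graphical models, that is, models whose partial correlations are nonnegative.

## 4 Computational Complexity

We now count the queries made by each algorithm.

**Theorem 4.1.** *Under the hypothesis of Theorem 3.1, Algorithm 1 makes $O(d^2+d^3|\Omega|)$ queries in expectation.*

*Proof.* Step 1 needs $O(d^2+d|\Omega|)$ entries of $h$. A pass through Step 3 needs only the entries between the newly sampled states and $Z$, of which there are at most $4d^3|Z|$. It suffices to show that each pass at least halves $|Z|$ in expectation.

We again treat the values $\alpha_Q$ as probabilities. Let $m=|Z|$ and $s=2d^3$, and let $Q'$ and $Z'$ be the sets after the pass. Independently of the samples, start the chain at $v$, condition its first step to avoid $A$, and follow it until it enters $Q\cup\{v,r\}$. List the states of $Z$ that it visits, in order of first visit. The $i$-th state in the list lies outside $Q'$ and is reached before $Q'$ only if none of the first $i$ states was sampled. This has probability $(1-i/m)^s$. Therefore
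$$\mathbb E\sum_{u\in Z\setminus Q'}\alpha_{Q'}(u)\le p\sum_{i=1}^m\Big(1-\frac im\Big)^s\le\frac{pm}{s+1}.$$
By (2), each element of $Z'$ contributes at least $p/d^3$ to this sum. Hence $\mathbb E|Z'|\le d^3m/(s+1)\le m/2$. ∎

**Theorem 4.2.** *Algorithm 2 makes $O(d^3tn\log^3n)$ queries in expectation, and $\mathbb E|T|=O(d^2t\log^2n)$.*

*Proof.* A candidate has at most $2d+1$ nonzero entries. So one pass needs at most $q(2d+1)n+kn=O(d^2tn\log n)$ queries, and it adds at most $k=O(dt)$ landmarks. The number of passes is bounded in Theorem 3.3. ∎

Combining these estimates gives our main result.

**Theorem 4.3.** *Every chain satisfying Assumption 1 is recovered exactly by Algorithm 3 with*
$$O\big(d^7\sqrt D\,(n\log n)^{3/2}\big)$$
*queries in expectation. The same bound holds for the three tasks of Theorem 3.5.*

*Proof.* Correctness is Theorem 3.4. By Theorems 3.3, 4.1 and 4.2, the expected cost of one repetition of Step 2 is
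$$O\Big(d^3tn\log^3n+d^5tn\log^2n+d^6n\Big(1+\frac{Dn}{t}\Big)\Big).$$
With our choice of $t$, this is $O(d^6\sqrt D\,(n\log n)^{3/2})$. There are $d$ repetitions, and Step 3 needs $O(d^2n)$ queries. The last statement follows from Theorem 3.5. ∎

**Remark 4.1.** The saving is in queries and not in arithmetic. Finding the live pairs amounts to at most $n^{d+1}$ linear feasibility problems in at most $2d+1$ variables. For fixed $d$, the expected number of arithmetic operations is therefore $n^{d+O(1)}$. The algorithm also relies on exact answers, and we make no claim for noisy oracles.

## 5 Hard Examples

Both examples use the same observation. Suppose two instances have different graphs and differ in the answer to only one query. An algorithm that is correct with probability at least $2/3$ on both must make that query with probability at least $1/3$ on the first.

### 5.1 Large In-degree

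**Theorem 5.1.** *For $3\le D\le n$, any algorithm that recovers every chain satisfying Assumption 1 with probability at least $2/3$ makes $\Omega(Dn)$ expected queries on some chain.*

*Proof.* Take a directed path ending at $r$. Give each of its last $\lfloor n/D\rfloor$ states $D-1$ leaves which point to it, and choose the length of the path so that there are $n$ states. Let $u\ne w$ be two leaves pointing to the same state. Redirecting $u$ to $w$ preserves Assumption 1 and changes only $h(u,w)$. There are $\lfloor n/D\rfloor(D-1)(D-2)=\Omega(Dn)$ such ordered pairs. ∎

For bounded out-degree, recovery with $o(n^2)$ queries is thus possible whenever $D=o(n/\log^3n)$, and impossible when $D=\Omega(n)$.

### 5.2 Entries of Both Signs

**Theorem 5.2.** *Consider positive definite matrices whose graphs are connected and have maximum degree at most six. Any algorithm that finds the graph of every such matrix from entries of its inverse, with probability at least $2/3$, makes $\Omega(n^2)$ expected queries on some matrix.*

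*Proof.* Let $K$ be positive definite with a path as its graph, and let $u\ne v$ be nonadjacent. Add $\varepsilon\ne0$ to the entries $(u,v)$ and $(v,u)$ of $K^{-1}$, which count as one query, and let $K'$ be the inverse of the result. By the Woodbury identity, $K'-K$ is supported on the rows and columns of $u$, $v$ and their neighbors. Hence the graph of $K'$ has maximum degree at most six.

For small $\varepsilon$, the matrix $K'$ is positive definite and its graph still contains the path. Moreover $K'_{uv}=-\varepsilon K_{uu}K_{vv}+O(\varepsilon^2)\ne0$, so the graph has changed. There are $\Omega(n^2)$ choices of $\{u,v\}$. ∎

Without genericity, then, the sign condition in Theorem 3.5 cannot simply be dropped. We do not know whether the exponent $3/2$ is optimal for bounded $d$ and $D$. Effective resistance equals distance on unweighted trees, so [3] gives a lower bound of $\Omega(n\log n)$ for $d=D\ge3$.
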